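# Warm-Started Co-Design Trains the Policy on the Design Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based co-design updates a design by differentiating through the policy that is optimal for it. An overparameterized policy has a manifold of optima and a singular Hessian, and the usual remedy is to damp the Hessian and warm-start the policy. The resulting gradient ignores the flat directions along the manifold, and the policy optimizer never sees the design objective. We prove that, with isotropic Gaussian noise and momentum in the design update, the loop nevertheless optimizes the design objective along these directions. Closed paths in design space displace the policy, and the noisy iteration traverses them in the favorable sense. For general nonlinear policies, $d$ design parameters train up to $d(d-1)/2$ flat directions at step sizes of the standard order $1/\sqrt N$. For generic systems with redundant actuators, two design parameters train all flat directions, however many there are, and at low temperature the loop approaches the global optimum of the optimistic bilevel problem. The design it returns can be the worst one for a policy retrained from scratch.

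## 1 Introduction

A co-design method chooses the parameters $\theta$ of a system together with the parameters $\phi$ of the policy that runs it. The policy is trained on an objective $J^\pi$, and the design is judged by another objective $J^{\mathrm D}$. Anand et al. (2026) solve this bilevel problem by gradient ascent on the design, using the implicit function theorem for the response of the policy. They prove approximate stationarity when $J^\pi$ is locally strongly concave, and point out that overparameterized policies can break this condition. For such policies their algorithm damps or truncates the Hessian, and starts each policy optimization from the previous policy.

In this regime it is unclear what is being optimized. Each design has a manifold of optimal policies, on which $J^{\mathrm D}$ need not be constant. For example, two ways of sharing a load among actuators may track equally well and wear differently. Neither the damped gradient nor the policy optimizer uses the slope of $J^{\mathrm D}$ along this manifold. Existing theory accordingly describes the limit as an equilibrium at which the design gradient vanishes. It contrasts this with the *optimistic* solution, in which the optimal policy most favorable to the designer is selected (Arbel & Mairal, 2022; Vicol et al., 2022).

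We show that noise in the design update can remove this distinction. Our contributions are:

1. We prove that the warm-started loop drives to zero both the design gradient and the derivatives of $J^{\mathrm D}$ along Lie brackets of the policy sensitivity, at polynomial rates (Theorem 1).
2. When the brackets span all directions, we prove convergence to the Gibbs distribution of the optimistic problem, and hence to its global optimum at low temperature (Theorem 2).
3. We verify the hypotheses for almost every redundantly actuated system with at least two design parameters (Theorem 3).
4. We show that the returned design can *minimize* the performance obtained after retraining (Corollary 2).

## 2 Related Work

Arbel & Mairal (2022) extend implicit differentiation to manifolds of inner solutions. They show that a warm-started gradient flow has the pseudo-inverse sensitivity, and that limit points of the resulting algorithms have vanishing design gradient. Vicol et al. (2022) observe in dataset distillation that warm-started inner parameters absorb much information about the outer objective, even through few outer parameters. These are the closest works. Neither gives an optimality guarantee along the manifold of inner solutions.

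Methods that do target the optimistic problem give the inner variables access to the outer objective. They use a penalty (Kwon et al., 2024) or an explicit selection step (Masiha et al., 2025; 2026). In bilevel reinforcement learning, Zeng et al. (2026) instead break ties by entropy. We analyze an algorithm that has no selection mechanism.

Several ingredients come from elsewhere. Roboticists know that pseudo-inverse control does not return a redundant arm to its initial posture, and that Lie brackets measure this failure (Klein & Huang, 1983; Shamir & Yomdin, 1988). Noise-induced drift along a manifold of minimizers is understood for single-level problems (Katzenberger, 1991; Li et al., 2022). Our proof combines entropy dissipation, used for nonconvex Langevin sampling by Balasubramanian et al. (2022), with the use of commutators to control missing directions, which goes back to Hörmander (1967). To our knowledge, the conclusion that a warm-started implicit-gradient method solves the optimistic problem is new.

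## 3 Background

### 3.1 The Co-design Gradient

Let $\phi\in\mathbb R^p$, and let $\theta\in\Theta$, where $\Theta$ is $\mathbb R^d$ or the torus $(\mathbb R/2\pi\mathbb Z)^d$. The objectives $J^\pi(\phi,\theta)$ and $J^{\mathrm D}(\phi,\theta)$ are smooth. They may be discounted returns or short-horizon surrogates with fixed critics, and $J^{\mathrm D}$ includes any design cost. At an optimal policy, let $A=\nabla^2_{\phi\phi}J^\pi$ and let $B$ be the Jacobian of $\nabla_\phi J^\pi$ in $\theta$. Anand et al. (2026) use the damped gradient
$$\partial_\theta J^{\mathrm D}-B^\top(A-\varepsilon I)^{-1}\nabla_\phi J^{\mathrm D}.$$
If $\operatorname{range}B\subset\operatorname{range}A$, this tends as $\varepsilon\to0$ to
$$g=\partial_\theta J^{\mathrm D}+\kappa^\top\nabla_\phi J^{\mathrm D},\qquad \kappa=-A^\dagger B, \tag{1}$$
where $\dagger$ denotes the pseudo-inverse.

### 3.2 Lie Brackets

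We view vector fields as derivatives acting on functions, and write $[Y,Z]=YZ-ZY$. Following $Y,Z,-Y,-Z$ for time $t$ each moves a point by $t^2[Y,Z]+O(t^3)$. Given fields $X_1,\dots,X_d$, a *bracket of length $s$* is an iterated bracket of $s$ of them. The fields are *bracket generating* if their brackets, including those of length one, span the tangent space at every point.

## 4 Warm-Started Co-design with Overparameterized Policies

We describe the algorithm in Section 4.1 and prove the local and global guarantees in Sections 4.2 and 4.3. Section 4.4 verifies their hypotheses for redundant actuation.

### 4.1 Problem Setting

We replace strong concavity by a parametric Morse–Bott condition, as in Arbel & Mairal (2022).

**Assumption 1 (Manifold of optimal policies).** $\mathcal M\subset\mathbb R^p\times\Theta$ is a connected smooth submanifold of dimension $d+n$ whose projection onto $\Theta$ is a surjective submersion. Each fiber $\mathcal M_\theta$ consists of maximizers of $J^\pi(\cdot,\theta)$, and its tangent space is $\ker A$.

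We write $x=(\phi,\theta)$, let $F$ be the restriction of $J^{\mathrm D}$ to $\mathcal M$, and put $F^\star=\sup F$. Maximizing $F$ over $\mathcal M$ is the **optimistic problem**.

Differentiating $\nabla_\phi J^\pi=0$ along $\mathcal M$ shows that $\operatorname{range}B\subset\operatorname{range}A$, and that
$$X_i=(\kappa e_i,\,e_i),\qquad i=1,\dots,d,$$
is tangent to $\mathcal M$. Its policy component is orthogonal to the fiber, and $g_i=X_iF$. So the design gradient sees $d$ of the $d+n$ directions of $\mathcal M$. Every bracket of length at least two has zero design component, and therefore points along the $n$ flat directions.

We equip $\mathcal M$ with the measure $\mathrm{vol}$, the surface measure on fibers times $\mathrm d\theta$. Densities, Jacobians and divergences refer to it. Set $b_i=\operatorname{div}X_i$.

Let $\Phi_v(x)$ be the pair obtained by moving the design by $v$ and re-solving the policy from its current value.

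**Assumption 2 (Warm start and regularity).** There are $r>0$ and $T_0\in(0,1]$ such that:

(a) $(\Phi_v)_{|v|\le r}$ is a smooth family of diffeomorphisms of $\mathcal M$ mapping $\mathcal M_\theta$ to $\mathcal M_{\theta+v}$, with $\Phi_0=\mathrm{id}$ and $\partial_{v_i}\Phi_v|_{v=0}=X_i$.

(b) For each $m$, write $\Phi_{\mathbf v}=\Phi_{v_m}\circ\cdots\circ\Phi_{v_1}$. The functions $F(\Phi_{\mathbf v}x)-F(x)$ and $\log\operatorname{Jac}\Phi_{\mathbf v}(x)$, and each of their derivatives in $\mathbf v$, are bounded uniformly over $x\in\mathcal M$ and $|v_j|\le r$.

(c) The superlevel sets of $F$ are compact, and $Z_0=\int e^{F/T_0}\,\mathrm{dvol}<\infty$.

For gradient flow, the derivative identity in (a) is the one in Arbel & Mairal (2022, Theorem 2). Conditions (b) and (c) are automatic when $\mathcal M$ is compact. We set $\Phi_v=\mathrm{id}$ for $|v|>r$, so oversized steps are skipped.

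**Algorithm.** Choose a step size $\alpha$, a momentum $\beta\in[0,1)$ and a noise level $\sigma\ge1$, and write $\eta=1-\beta$. With independent standard Gaussian vectors $\xi_k$, iterate
$$v_{k+1}=\beta v_k+\eta\alpha\,(\hat g_k+\sigma\xi_k),\qquad x_{k+1}=\Phi_{v_{k+1}}(x_k). \tag{2}$$
The output $\hat x$ is chosen uniformly from $x_0,\dots,x_{N-1}$. For $\beta=0$ this is the unprojected iteration of Anand et al. (2026), with exact inner solves and Gaussian gradient noise. We call $T=\alpha\sigma^2/2$ the **temperature** and require $T\le T_0/2$.

**Assumption 3 (Estimates and initialization).** The estimate $\hat g_k$ is computed from $x_k$ and fresh randomness independent of $\xi_k$, and is bounded by a constant. The point $x_0$ has a bounded density and $\mathbb E|F(x_0)|<\infty$. Independently of it, $v_0\sim\mathcal N\big(0,\tfrac{\eta}{1+\beta}\alpha^2\sigma^2I\big)$.

For a sequence of random variables, we write $\langle Y\rangle=\frac1N\sum_{k<N}\mathbb EY_k$, with functions on $\mathcal M$ evaluated at $x_k$. Constants $c,C$ may depend on the problem, the solver, the initial law and the bound on $\hat g_k$. They do not depend on $N,\alpha,\beta,\sigma$.

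### 4.2 Stationarity Along Brackets

Two quantities enter the bound:
$$\delta^2=\big\langle|\hat g-g-Tb|^2\big\rangle,\qquad \lambda=\sup_{x}\Big|\sum_i\big(\partial^2_{v_i}F(\Phi_vx)|_{v=0}-X_i^2F(x)\big)\Big|.$$
The first is the error of the gradient estimate relative to $g+Tb$. The second is the *lag* of the solver. It compares re-solving after a jump of the design with following the design continuously, and it is finite by Assumption 2.

**Theorem 1 (Stationarity in unseen directions).** *Let Assumptions 1–3 hold and let $\alpha\le c\eta^4$ for a sufficiently small constant $c$. Define*
$$\mathcal E=\frac1{N\alpha}+\delta^2+\eta T(\lambda+T)+\frac{\sqrt\alpha\,T}{\eta^2}.$$
*Then $\langle|g|^2\rangle\le C(T+\mathcal E)$. Moreover, every bracket $Z$ of length $s\ge2$ satisfies*
$$\big\langle(ZF)^2\big\rangle\le C_Z\Big(T+\sqrt{\mathcal E/T^{2s-3}}\Big). \tag{3}$$

The proof is in Appendix A. The first inequality is the usual guarantee for the design gradient. Inequality (3) concerns derivatives of $J^{\mathrm D}$ that the algorithm never computes.

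Suppose that brackets of length at most $s$ span the tangent spaces over a compact set. Then these bounds control the full gradient of $F$ on that set, which is first-order stationarity for the optimistic problem. For example, take
$$T=\epsilon,\quad \eta=\epsilon^{2s-2},\quad \alpha=\epsilon^{12s-12},\quad \delta^2\le\epsilon^{2s-1},\quad N=\lceil\epsilon^{13-14s}\rceil .$$
Every bracket of length at most $s$ then has $\langle(ZF)^2\rangle=O(\epsilon)$. We have not optimized these exponents.

Such a small $\delta$ is attainable by estimating $g$ alone when $b=0$, as in Section 4.4. For other policy classes it requires adding the correction $Tb$ to the estimate. Brackets of length two need no correction.

**Corollary 1 (Ordinary gradients and step sizes).** *In Theorem 1, fix $\sigma$ and let $\delta_0^2=\langle|\hat g-g|^2\rangle$. Then for all $i,j$,*
$$\big\langle([X_i,X_j]F)^2\big\rangle\le C_\sigma\Big(\frac1{N\alpha^2}+\frac{\delta_0^2}{\alpha}+\eta\lambda+\frac{\sqrt\alpha}{\eta^2}\Big)^{1/2}.$$

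*Proof.* The field $b$ is bounded, so $\delta^2\le2\delta_0^2+CT^2$. Apply (3) with $s=2$ and $T=\alpha\sigma^2/2$. ∎

With fixed $\beta$, $\alpha=c_1/\sqrt N$ and $\delta_0^2=o(\alpha)$, the bound tends to $C_\sigma(c_1^{-2}+\eta\lambda)^{1/2}$. The effect is thus present at the usual step-size scaling of nonconvex stochastic optimization. Momentum suppresses the lag, and for one natural family the lag vanishes outright.

**Proposition 1 (Set-point designs).** *Under Assumptions 1 and 2, let $J^\pi=-\frac12|o(\phi)-\theta|^2$, where the policy output $o:\mathbb R^p\to\mathbb R^d$ has a Jacobian of full rank. Let $\mathcal M=\{o(\phi)=\theta\}$ and let the solver be gradient flow. Then $\lambda=0$. At a point where $Do=[\,I_d\ \ 0\,]$, the component of $[X_i,X_j]$ along a flat coordinate $z$ is $\partial_{\phi_i}\partial_zo_j-\partial_{\phi_j}\partial_zo_i$.*

The proof is in Appendix B.1. For generic second derivatives of $o$, the brackets of length two therefore span $\min\{n,d(d-1)/2\}$ flat directions at such a point. For set-point designs, Corollary 1 drives the derivatives in these directions to zero without any momentum.

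### 4.3 Convergence to the Optimistic Optimum

**Theorem 2 (Global limit).** *Let Assumptions 1–3 hold and let $X_1,\dots,X_d$ be bracket generating. Fix $T\le T_0/2$ and consider a sequence of runs with*
$$t=N\alpha\to\infty,\qquad \eta\le1/t,\qquad \alpha\le\eta^6,\qquad \delta^2\le1/t .$$
*Then the law of $\hat x$ converges weakly to*
$$\nu_T(\mathrm dx)\ \propto\ e^{F(x)/T}\,\mathrm{vol}(\mathrm dx)\quad\text{on }\mathcal M .$$
*For every $\epsilon>0$, if $T$ is small enough, all sufficiently late runs satisfy*
$$\mathbb P\big(F(\hat x)>F^\star-\epsilon\big)\ge1-\epsilon .$$

The proof is in Appendix A.4. Gradient and noise act only on the $d$ design coordinates. Yet the limit is the one produced by Langevin dynamics on all $d+n$ coordinates with full access to $J^{\mathrm D}$.

### 4.4 Two Design Parameters Suffice

A *redundantly actuated system* has a torus as design space and
$$J^\pi(\phi,\theta)=\Psi(\Gamma(\theta)\phi,\theta). \tag{4}$$
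Here $\Gamma(\theta)\in\mathbb R^{q\times p}$ is smooth with rank $q<p$, and $\Psi$ is smooth and strongly concave in its first argument, with maximizer $y(\theta)$. Thus $\mathcal M_\theta=\{\phi:\Gamma\phi=y\}$ and $n=p-q$.

An example is the decision process $s_{t+1}=\Gamma(\theta)a_t-y(\theta)+w_t$ with centered noise $w_t$, reward $-|s_t|^2$ and feedforward policy $a_t=\phi$.

We use gradient flow as the solver. We also require the following bounds, for all multi-indices with $|\mathsf a|+|\mathsf b|\ge1$:
$$|\partial_\theta^{\mathsf a}\partial_\phi^{\mathsf b}J^{\mathrm D}|\le C_{\mathsf{ab}}(1+|\phi|)^{-|\mathsf b|},\qquad J^{\mathrm D}\le C-c\log(1+|\phi|). \tag{5}$$
They restrict $J^{\mathrm D}$ only at infinity. On any bounded set of policies it may be an arbitrary smooth function.

**Theorem 3 (Redundant actuation).**

*(i) Every redundantly actuated system satisfying (5) satisfies Assumptions 1 and 2, and has $b=0$.*

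*(ii) Let $d\ge2$ and $L\ge p$. Let the entries of $\Gamma$ and $y$ be trigonometric polynomials of degree at most $L$ in each variable. For Lebesgue-almost every choice of coefficients such that $\Gamma$ has full rank everywhere, $X_1,\dots,X_d$ are bracket generating.*

The proof is in Appendix B.2. Theorems 1 and 2 thus apply to the uncorrected gradient (1), with $d=2$ and any number of flat directions.

Suppose now that only the design is kept, and the policy is retrained from $\phi=0$. This gives the policy $\Gamma^\dagger y$ and the value $F_{\rm cold}(\theta)=F(\Gamma^\dagger y,\theta)$.

**Corollary 2 (The returned design can be the worst).** *For every bracket-generating redundantly actuated system, there is a design objective satisfying (5) for which $F_{\rm cold}$ is nonconstant and the following holds. For every small $\epsilon>0$, the runs in the last assertion of Theorem 2 satisfy, with probability at least $1-\epsilon$,*
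$$F(\hat x)>\max F_{\rm cold}\qquad\text{and}\qquad F_{\rm cold}(\hat\theta)<\min F_{\rm cold}+\epsilon .$$

*Proof.* Let $P_\theta$ be the orthogonal projection onto $\ker\Gamma(\theta)$. If $P_\theta$ were constant, $P_\theta\phi$ would be conserved by every $X_i$, contradicting bracket generation. So for some $\phi^\circ$, the function $\Delta(\theta)=\log(1+|P_\theta\phi^\circ|^2)$ is nonconstant. Take
$$J^{\mathrm D}=-\log\big(1+|\phi-\Gamma^\dagger y-P_\theta\phi^\circ|^2\big)+\tfrac12\Delta(\theta).$$
Then $\max_{\mathcal M_\theta}F=\Delta/2$ and $F_{\rm cold}=-\Delta/2$. The event $F(\hat x)>F^\star-\epsilon$ forces $\Delta(\hat\theta)/2>\max\Delta/2-\epsilon$, which is the second inequality. It gives the first whenever $\epsilon<\max\Delta/2$. ∎

## 5 Example

Two actuators share a load. Let $u=(\cos\theta_1,\sin\theta_1)$, $\Gamma=u^\top$ and $y=\sin\theta_2$. The optimal policies are $\phi=\sin\theta_2\,u+z\,u'$, where $z\in\mathbb R$ describes the sharing. In the coordinates $(\theta_1,\theta_2,z)$,
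$$X_1=\partial_1-\sin\theta_2\,\partial_z,\qquad X_2=\partial_2,$$
$$[X_1,X_2]=\cos\theta_2\,\partial_z,\qquad [X_2,[X_1,X_2]]=-\sin\theta_2\,\partial_z .$$
These fields are bracket generating. Take
$$J^{\mathrm D}=\cos\theta_1+\cos\theta_2-\log\big(1+|\phi-\sin\theta_2\,u-u'|^2\big).$$
Then $F=\cos\theta_1+\cos\theta_2-\log(1+(z-1)^2)$, and the designer prefers $z=1$.

**Without noise.** The design gradient is $g=(-\sin\theta_1-F_z\sin\theta_2,\ -\sin\theta_2)$. It vanishes on the entire fiber over $\theta=0$. Along the flow $\dot x=\sum_ig_iX_i$ we have $|\dot z|\le2|\sin\theta_2|$ and $\dot\theta_2=-\sin\theta_2$. So for $|\theta_2(0)|<\pi$, the coordinate $z$ moves by at most $2|\theta_2(0)|$ over all time. A run started near $\theta=0$ keeps almost the sharing it began with.

**With noise.** By Theorem 2, the limiting density of $z$ is proportional to $(1+(z-1)^2)^{-1/T}$. It concentrates at $z=1$ as $T\to0$, whatever the initial law.

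**The mechanism.** The following linearization is only an illustration and is not used in the proofs. Near $\theta=0$, the design obeys $\dot\theta_1=-\theta_1-F_z\theta_2$ and $\dot\theta_2=-\theta_2$, plus noise. At equilibrium, $\mathbb E\theta_2^2=T$ and $\mathbb E\theta_1\theta_2=-TF_z/2$. The mean of $\dot z=-\theta_2\dot\theta_1$ is therefore $TF_z/2$. The design stays near zero but circulates, and the area it sweeps performs gradient ascent on $z$.

## 6 Discussion

With an overparameterized policy, the warm start is part of the problem being solved. If all brackets vanish, Frobenius' theorem splits $\mathcal M$ locally into branches $\phi^\star(\theta)$, and $g$ is the gradient of a design objective on each branch. Under bracket generation there are no such branches, and the objective that governs the noisy loop is $F$ on all of $\mathcal M$.

Whether this is desirable depends on what is deployed. If design and policy are shipped together, the loop finds the best pair without modifying the policy optimizer. If the policy will be retrained, the score reported by the loop does not measure the quality of the design, and the design should be evaluated again from a fresh initialization.

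The effect requires $J^{\mathrm D}$ to vary among optimal policies. It is absent when the two objectives differ only by a design cost. We make no claim about its size in the benchmark of Anand et al. (2026).

### 6.1 Limitations

The inner solves are exact, and $\mathcal M$ is a smooth manifold of constant dimension. The noise is isotropic and Gaussian. After whitening the design, a constant anisotropic covariance becomes a relative error in $\hat g$ and enters through $\delta$. For strongly anisotropic noise our bounds are uninformative.

When $\lambda>0$, a vanishing bound requires momentum close to one. When $b\ne0$, the uncorrected gradient is covered only for brackets of length two. The constants depend on dimension, and the bracket length needed to span may grow with $n$. Theorem 2 gives no rate, and its regime has $\sigma\to\infty$, which corresponds to injected noise or to very noisy gradients with small steps.

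## 7 Conclusion

We characterized noisy, warm-started implicit-gradient co-design when optimal policies are not unique. Brackets of the policy sensitivity carry the design objective into the flat directions of the policy. When they span these directions and the transport preserves volume, or is corrected to do so, the loop solves the optimistic bilevel problem. For generic redundant actuation, two design parameters are enough.

## Appendix A Convergence Analysis

An entropy balance shows that the iterates approximately satisfy the integration-by-parts identity of $\nu_T$ along each $X_i$. Commutators then transfer this identity to the brackets.

### A.1 Setting and Notation

Throughout, $\alpha\le\eta^4$, $\alpha\le2T$ and $T\le1/2$. Put
$$h=g+Tb,\qquad \tau=\frac{2\alpha T\eta}{1+\beta},\qquad \bar\alpha=\frac{\tau}{2T},\qquad \ell=\sqrt{\alpha T}.$$
Then $\eta\alpha=(1+\beta)\bar\alpha$, $\ \tau\le2\alpha T\eta$ and $T/\tau\le1/(\alpha\eta)$. Writing $w=v_{k+1}$, the update is
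$$w=\beta v_k+\eta\alpha\hat g_k+\sqrt{(1-\beta^2)\tau}\;\xi_k . \tag{6}$$
Unrolling (6) expresses $v_k$ as an $\mathcal N(0,\tau I)$ vector plus a vector of norm at most $C\alpha$. Hence
$$\mathbb E|v_k|^2\le C(\tau+\alpha^2),\qquad \mathbb E|v_k|^j\le C\ell^j\quad(j\le3).$$
Let $\|Y\|=\langle|Y|^2\rangle^{1/2}$ and $G=\|\hat g\|$, and define
$$R=\frac1{N\alpha}+\frac{\sqrt\alpha\,(T+G^2)}{\eta^2},\qquad \mathcal E'=\delta^2+\eta T(\lambda+T)+R=\mathcal E+\frac{\sqrt\alpha\,G^2}{\eta^2}.$$

Call a smooth function $\psi$ on $\mathcal M$ *tame* if, for every $m\ge0$, the function $\psi(\Phi_{\mathbf v}x)$ and each of its $\mathbf v$-derivatives are bounded uniformly over $x$ and $|v_j|\le r$. Tame functions are closed under sums, products and each $X_i$.

By Assumption 2(b), all positive-order $v$-derivatives at $v=0$ of $F(\Phi_vx)$ and of $\log\operatorname{Jac}\Phi_v(x)$ are tame. In particular, $g_i$ and $b_i$ are tame. Smooth compactly supported functions are also tame. Indeed, if $\Phi_{\mathbf v}x$ lies in a fixed compact set, then $x$ lies in a fixed superlevel set of $F$.

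Constants $C_\psi$ depend on finitely many of the bounds defining tameness. They are therefore uniform in $T$ when $\psi$ is a polynomial in $T$ with tame coefficients.

### A.2 Entropy Balance and Integration by Parts

**Lemma 1 (Expansions).** *For all $x\in\mathcal M$ and $v\in\mathbb R^d$, with $x'=\Phi_vx$, every tame $\psi$ satisfies*
$$|\psi(x')-\psi(x)|\le C_\psi|v|,\qquad \psi(x')=\psi(x)+\sum_jv_jX_j\psi(x)+O_\psi(|v|^2).$$
*Moreover, there is a matrix $\Lambda$ with tame entries and $|\operatorname{tr}\Lambda|\le\lambda+CT$ such that*
$$F(x')-F(x)+T\log\operatorname{Jac}\Phi_v(x)=\tfrac12v\cdot\big(h(x)+h(x')\big)+\tfrac12v^\top\Lambda(x)v+O(|v|^3). \tag{7}$$

*Proof.* For $|v|\le r$, use Taylor's theorem. The left side of (7), call it $f(x,v)$, has $v$-gradient $h(x)$ at zero. Expanding $h(x')$ gives (7) with $\Lambda_{ij}=\partial_{v_i}\partial_{v_j}f(x,0)-X_jh_i$. The trace bound follows from the definition of $\lambda$. For $|v|>r$ we have $x'=x$, all coefficients are bounded, and the remainders absorb every term. ∎

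**Lemma 2 (Second moments).** *For tame $\psi$,*
$$\big|\big\langle\psi(x_k)(w_iw_j-\tau I_{ij})\big\rangle\big|\le C_\psi(\tau/T)R .$$

*Proof.* Let $Y_k=\psi(x_k)(v_{k,i}v_{k,j}-\tau I_{ij})$, and let $Y_k^+$ be the same expression with $w$ in place of $v_k$. By Lemma 1, $\mathbb EY_{k+1}=\mathbb EY_k^++O(\ell^3)$. Averaging gives
$$\langle Y\rangle=\langle Y^+\rangle+O(\ell^3+\ell^2/N).$$
By (6) and the Cauchy–Schwarz inequality,
$$\langle Y^+\rangle=\beta^2\langle Y\rangle+O(\eta\alpha\ell G+\eta^2\alpha^2G^2).$$
Eliminate $\langle Y\rangle$, and use $1-\beta^2\ge\eta$ and $T/\tau\le1/(\alpha\eta)$. This yields
$$\frac T\tau|\langle Y^+\rangle|\le C_\psi\Big(\frac{\sqrt\alpha\,T^{3/2}}{\eta^2}+\frac{T}{N\eta^2}+\frac{\ell G+\alpha G^2}{\eta}\Big).$$
The right side is at most $C_\psi R$, because $\alpha\le\eta^2$ and $\ell G\le\sqrt\alpha\,(T+G^2)$. ∎

Let $S$ denote differential entropy. We use three standard facts (see Dembo et al., 1991, for the first two).

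* For independent random vectors $U,V$ with finite entropies and second moments, $S(\beta U+\sqrt{1-\beta^2}\,V)\ge\beta^2S(U)+(1-\beta^2)S(V)$. This is a form of the entropy power inequality.
* The Gaussian maximizes entropy at a given variance. Consequently, $\mathrm{KL}(P\,\|\,\mathcal N(\mu,\tau I))\ge|\operatorname{mean}(P)-\mu|^2/(2\tau)$.
* For a random point $x$ of $\mathcal M$, Jensen's inequality gives
$$S(x)+\mathbb EF(x)/T_0\le\log Z_0 . \tag{8}$$

**Lemma 3 (Entropy balance).** *Let $m_k=\mathbb E[v_k\mid x_k]+\bar\alpha h(x_k)$. Then $\|m\|^2\le C\alpha^2\mathcal E'$.*

*Proof.* Define
$$D_k=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(v_k\mid x_k)\,\|\,\mathcal N(-\bar\alpha h(x_k),\tau I)\big),$$
$$D_k^+=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(w\mid x_k)\,\|\,\mathcal N(\bar\alpha h(x_k),\tau I)\big).$$
Explicitly,
$$D_k=-S(v_k\mid x_k)+\tfrac d2\log(2\pi\tau)+\frac{\mathbb E|v_k+\bar\alpha h(x_k)|^2}{2\tau},$$
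and similarly for $D_k^+$. We have $\mathbb E|m_k|^2\le2\tau D_k$.

All entropies below are finite. They are bounded above by (8) and by the second moments of the velocities. They are bounded below by induction, using the Gaussian term in (6) and identity (10).

*Velocity update.* With $h=h(x_k)$, equation (6) reads
$$w-\bar\alpha h=\beta(v_k+\bar\alpha h)+\eta\alpha(\hat g_k-h)+\sqrt{(1-\beta^2)\tau}\,\xi_k .$$
Given $x_k$, the vectors $v_k$, $\hat g_k$ and $\xi_k$ are independent. Conditioning also on $\hat g_k$ and applying the entropy power inequality gives
$$S(w\mid x_k)\ge\beta^2S(v_k\mid x_k)+(1-\beta^2)\tfrac d2\log(2\pi e\tau).$$
Put $\delta_k^2=\mathbb E|\hat g_k-h|^2$. Expanding $\mathbb E|w-\bar\alpha h|^2$, we obtain
$$D_k^+\le\beta^2D_k+\frac{2\beta\eta\alpha\,\mathbb E[m_k\cdot(\hat g_k-h)]+\eta^2\alpha^2\delta_k^2}{2\tau}.$$
The cross term is at most $\eta\alpha\delta_k\sqrt{2D_k/\tau}\le\eta D_k/2+\eta\alpha^2\delta_k^2/\tau$. Since $\eta\alpha^2/\tau\le\alpha/T$ and $\beta^2\le1-\eta$,
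$$D_k^+\le(1-\eta/2)D_k+2\alpha\delta_k^2/T . \tag{9}$$

*Design move and re-solve.* The map $(x,w)\mapsto(\Phi_wx,w)$ is a bijection with Jacobian $\operatorname{Jac}\Phi_w(x)$. Therefore
$$S(x_{k+1})+S(w\mid x_{k+1})=S(x_k)+S(w\mid x_k)+\mathbb E\log\operatorname{Jac}\Phi_w(x_k). \tag{10}$$
With $h'=h(x_{k+1})$ and $\bar\alpha/\tau=1/(2T)$, we also have
$$\frac{|w+\bar\alpha h'|^2-|w-\bar\alpha h|^2}{2\tau}=\frac{w\cdot(h+h')}{2T}+\frac{\bar\alpha}{4T}\big(|h'|^2-|h|^2\big).$$
Substitute (7) into this identity and combine it with (10). The Jacobian terms cancel. In terms of
$$W_k=T\,S(x_k)+\mathbb EF(x_k)+\tfrac{\bar\alpha}4\,\mathbb E|h(x_k)|^2,$$
the result is
$$T(D_{k+1}-D_k^+)=W_{k+1}-W_k-\tfrac12\mathbb E[w^\top\Lambda(x_k)w]+O(\ell^3).$$

*Summation.* Together with (9), this gives, for every $K\le N$,
$$\frac{\eta T}2\sum_{k<K}D_k\le TD_0+W_K-W_0+2\alpha\sum_{k<K}\delta_k^2-\frac12\sum_{k<K}\mathbb E[w^\top\Lambda w]+CK\ell^3 . \tag{11}$$
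Here $TD_0=\bar\alpha\,\mathbb E|h(x_0)|^2/4\le C$, and $W_0\ge-C$ by Assumption 3. By (8),
$$W_K\le(1-T/T_0)\,\mathbb EF(x_K)+C\le C. \tag{12}$$
Lemmas 1 and 2 give $|\langle w^\top\Lambda w\rangle|\le\tau(\lambda+CT)+C(\tau/T)R$. Take $K=N$ in (11) and divide by $N\alpha$. This yields $(\eta T/\alpha)\langle D\rangle\le C\mathcal E'$. Finally, $\|m\|^2\le2\tau\langle D\rangle\le4\alpha T\eta\langle D\rangle\le C\alpha^2\mathcal E'$. ∎

For a vector field $Z$, define the operator
$$\mathcal D_Z\psi=T\,Z\psi+(ZF+T\operatorname{div}Z)\psi=Te^{-F/T}\operatorname{div}\big(e^{F/T}\psi Z\big). \tag{13}$$
We write $\mathcal D_i=\mathcal D_{X_i}$, so that $\mathcal D_i\psi=TX_i\psi+h_i\psi$.

**Lemma 4 (Integration by parts).** *If $\alpha\le c\eta^4$ with $c$ sufficiently small, then $\|h\|^2\le C(T+\mathcal E)$, and every tame $\psi$ satisfies*
$$|\langle\mathcal D_i\psi\rangle|\le C\sqrt{\mathcal E}\,\|\psi\|+C_\psi\mathcal E . \tag{14}$$

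*Proof.* By Lemma 1 and (6),
$$\mathbb E[\psi(x_{k+1})v_{k+1,i}]=\beta\,\mathbb E[\psi(x_k)v_{k,i}]+\eta\alpha\,\mathbb E[\psi(x_k)\hat g_{k,i}]+\sum_j\mathbb E[X_j\psi(x_k)w_jw_i]+O_\psi(\ell^3).$$
Average over $k$ and apply Lemma 2:
$$\eta\langle\psi v_i\rangle=\eta\alpha\langle\psi\hat g_i\rangle+\tau\langle X_i\psi\rangle+O_\psi\big((\tau/T)R+\ell^3+\ell/N\big).$$
Now $\langle\psi v_i\rangle=\langle\psi m_i\rangle-\bar\alpha\langle\psi h_i\rangle$ and $\eta(\alpha+\bar\alpha)=\tau/T$. Hence
$$\frac\tau T\langle\mathcal D_i\psi\rangle=\eta\langle\psi m_i\rangle-\eta\alpha\langle\psi(\hat g_i-h_i)\rangle+O_\psi\big((\tau/T)R+\ell^3+\ell/N\big).$$
Multiply by $T/\tau\le1/(\alpha\eta)$. Both $\ell^3/(\alpha\eta)$ and $\ell/(N\alpha\eta)$ are at most $R$. By Lemma 3,
$$|\langle\mathcal D_i\psi\rangle|\le\|\psi\|\big(\|m\|/\alpha+\delta\big)+C_\psi R\le C\sqrt{\mathcal E'}\,\|\psi\|+C_\psi\mathcal E' .$$

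It remains to replace $\mathcal E'$ by $\mathcal E$. Taking $\psi=h_i$ and summing over $i$ gives $\|h\|^2\le C(T+\sqrt{\mathcal E'}\,\|h\|+\mathcal E')$. Thus $\|h\|^2\le C(T+\mathcal E')$, and $G^2\le2\|h\|^2+2\delta^2\le C(T+\mathcal E')$. It follows that
$$\mathcal E'\le\mathcal E+C\frac{\sqrt\alpha}{\eta^2}(T+\mathcal E').$$
For $c$ small, this implies $\mathcal E'\le C\mathcal E$. ∎

### A.3 Proof of Theorem 1

The bound on $\langle|g|^2\rangle$ follows from Lemma 4, since $g=h-Tb$.

The identity $\operatorname{div}[Y,Z]=Y\operatorname{div}Z-Z\operatorname{div}Y$ and definition (13) give
$$\mathcal D_Y\mathcal D_Z-\mathcal D_Z\mathcal D_Y=T\,\mathcal D_{[Y,Z]}. \tag{15}$$
Let $Z$ be a bracket of length $s\ge2$. Then $ZF$ and $\operatorname{div}Z$ are tame. By (15), $T^{s-1}\mathcal D_Z$ is a signed sum of $2^{s-1}$ products $\mathcal D_{i_1}\cdots\mathcal D_{i_s}$.

Apply these operators to $\psi=ZF$. On one side,
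$$\mathcal D_Z\psi=(ZF)^2+O(T).$$
On the other, each product gives $\mathcal D_{i_1}\psi'$, where $\psi'=TX_{i_2}\psi''+h_{i_2}\psi''$ and $\psi''$ is a polynomial in $T$ with tame coefficients. Hence $|\psi'|\le C(T+|h|)$, and $\|\psi'\|\le C\sqrt{T+\mathcal E}$ by Lemma 4. Inequality (14) now yields
$$\langle(ZF)^2\rangle\le CT+CT^{1-s}\big(\sqrt{T\mathcal E}+\mathcal E\big).$$
If $\mathcal E\le T$, this is (3). If $\mathcal E>T$, then $\mathcal E/T^{2s-3}>1$, and (3) holds because $ZF$ is bounded. ∎

### A.4 Proof of Theorem 2

For large $t$, the conditions of Lemma 4 hold and $\mathcal E\le C/t$.

*Tightness.* The left side of (11) is nonnegative. Its error terms satisfy
$$\alpha\sum_{k<N}\delta_k^2=t\delta^2\le1,\qquad N\ell^3\le t\sqrt\alpha\le1,$$
$$\sum_{k<N}\mathbb E|w^\top\Lambda w|\le CN(\tau+\alpha^2)\le Ct(\eta+\alpha)\le C .$$
Thus $W_K\ge-C$ for all $K\le N$. The first inequality of (12), with $T\le T_0/2$, gives $\mathbb EF(x_K)\ge-C$. Since $F$ is bounded above and has compact superlevel sets, the laws of $\hat x$ are tight.

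*Identification of the limit.* Let $\nu$ be a subsequential limit. By (14), $\int\mathcal D_i\psi\,\mathrm d\nu=0$ for all $\psi\in C_c^\infty(\mathcal M)$. The operators $\mathcal D_i$ preserve this class, so (15) extends the identity to $\mathcal D_Z$ for every bracket $Z$.

Put $\nu'=e^{-F/T}\nu$. By (13), $\int\operatorname{div}(\psi Z)\,\mathrm d\nu'=0$ for all such $\psi$ and $Z$. By bracket generation and a partition of unity, every compactly supported smooth field is a finite sum of fields $\psi Z$. So $\nu'$ annihilates all divergences. Its distributional density with respect to $\mathrm{vol}$ therefore has zero gradient, and is constant because $\mathcal M$ is connected. Hence $\nu=\nu_T$.

*Low temperature.* We have
$$\nu_T(F\le F^\star-\epsilon)\le\frac{Z_0\,e^{(F^\star-\epsilon)(1/T-1/T_0)}}{e^{(F^\star-\epsilon/2)/T}\,\mathrm{vol}(F>F^\star-\epsilon/2)},$$
which tends to zero as $T\to0$. The set $\{F>F^\star-\epsilon\}$ is open, so the last assertion follows from weak convergence. ∎

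## Appendix B Proofs for the Two Model Classes

### B.1 Proof of Proposition 1

Let $O=Do$. Then $\kappa=O^\top(OO^\top)^{-1}$. After a design step $v$, the gradient flow and its residual $e=\theta+v-o(\phi)$ satisfy
$$\dot\phi=O^\top e,\qquad \dot e=-OO^\top e,\qquad e(0)=v .$$
So the curve $x(t)=(\phi(t),o(\phi(t)))$ lies in $\mathcal M$ and has velocity $-\sum_i\dot e_iX_i$.

Let $\Sigma$ be the initial value of $OO^\top$, and let $Q_{ij}=X_jg_i(x)$. For small $v$, both $e(t)$ and $\dot e(t)$ agree with those of $\exp(-\Sigma t)v$ up to $O(|v|^2\exp(-ct))$. Also $g(x(t))=g(x)+Q(v-e(t))+O(|v|^2)$. Integrating $\frac{\mathrm d}{\mathrm dt}F=-\dot e\cdot g$ gives
$$F(\Phi_vx)-F(x)=v\cdot g+\int_0^\infty v^\top\Sigma\exp(-\Sigma t)\,Q\,\big(I-\exp(-\Sigma t)\big)v\,\mathrm dt+O(|v|^3).$$
Since $\int_0^\infty(I-\exp(-\Sigma t))\,\Sigma\exp(-\Sigma t)\,\mathrm dt=I/2$, the quadratic form has trace $\frac12\operatorname{tr}Q$. Thus $\sum_i\partial_{v_i}^2F(\Phi_vx)|_{v=0}=\operatorname{tr}Q=\sum_iX_i^2F$, and $\lambda=0$.

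The $z$-component of $X_j$ is $\sum_l\partial_zo_l\,\big((OO^\top)^{-1}\big)_{lj}$. At a point where $O=[\,I_d\ \ 0\,]$, its derivative along $X_i$ is $\partial_{\phi_i}\partial_zo_j$. This gives the bracket formula. ∎

### B.2 Proof of Theorem 3

**Part (i).** The fibers are affine and $\ker A=\ker\Gamma$, so Assumption 1 holds. The sensitivity fields are
$$X_i=\partial_{\theta_i}+\Gamma^\dagger\big(\partial_iy-(\partial_i\Gamma)\phi\big)\cdot\partial_\phi . \tag{16}$$

At the design $\theta+v$, gradient flow moves $\phi$ only within $\operatorname{range}\Gamma(\theta+v)^\top$. By strong concavity it converges to the fiber. It therefore returns the orthogonal projection
$$P_{\theta+v}\phi+(\Gamma^\dagger y)(\theta+v).$$
For $r$ small and $|v|\le r$, the map $P_{\theta+v}:\ker\Gamma(\theta)\to\ker\Gamma(\theta+v)$ has an inverse of norm at most $2$. The displacement of $\phi$ is orthogonal to the new fiber, so the derivative at $v=0$ is $X_i$. This proves Assumption 2(a).

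The policy component $\phi'$ of $\Phi_{\mathbf v}x$ is affine in $\phi$, with coefficients that are smooth in $(\theta,\mathbf v)$ on a compact set. Its $\mathbf v$-derivatives are thus $O(1+|\phi|)$, while $1+|\phi'|\ge c_m(1+|\phi|)$. The chain rule and (5) bound all positive-order derivatives of $F(\Phi_{\mathbf v}x)$, and hence also $F(\Phi_{\mathbf v}x)-F(x)$. The Jacobian is a smooth positive function of $(\theta,\mathbf v)$ alone. This proves Assumption 2(b). The second inequality of (5) gives Assumption 2(c) for small $T_0$.

The flow of $X_i$ is complete, since (16) is affine in $\phi$ with bounded coefficients. The difference of two solutions over the same design path lies in $\ker\Gamma$, while its velocity lies in $\operatorname{range}\Gamma^\top$. Its length is therefore constant. So the flow translates $\theta$ and maps fibers isometrically onto fibers. It preserves $\mathrm{vol}$, and $b=0$.

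**Part (ii).** We first obtain the spanning property at one point, and then propagate it.

*A local model.* Let $u(\theta_1)\in\mathbb R^p$ be the unit vector proportional to $(1,\theta_1,\dots,\theta_1^n,0,\dots,0)$. Let $\Gamma$ have rows $u^\top,e_{n+2}^\top,\dots,e_p^\top$, and let $y=(\theta_2,0,\dots,0)$. By (16),
$$X_1=\partial_{\theta_1}-(u'\cdot\phi)\,u\cdot\partial_\phi,\qquad X_2=\partial_{\theta_2}+u\cdot\partial_\phi .$$
For a field $\zeta(\theta_1)\cdot\partial_\phi$, the bracket with $X_1$ has coefficient $\zeta'+(u'\cdot\zeta)u$. Define $Z_1=[X_1,X_2]$ and $Z_{j+1}=[X_1,Z_j]$. By induction, the coefficient of $Z_j$ lies in
$$u^{(j)}+\operatorname{span}\{u,\dots,u^{(j-1)}\}.$$
The vectors $u,u',\dots,u^{(n)}$ are independent, because $1,\theta_1,\dots,\theta_1^n$ have nonzero Wronskian and normalization changes the derivatives by an invertible triangular map. Thus $X_1,\dots,X_d,Z_1,\dots,Z_n$ are independent.

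*Almost every system.* For general $(\Gamma,y)$, consider the Gram determinant of these $d+n$ fields at $x^\circ=((\Gamma^\dagger y)(0),0)$. It is a rational function of the derivatives of $(\Gamma,y)$ at $0$ of order at most $n+1\le p$. Its denominator is a power of $\det(\Gamma\Gamma^\top)(0)$, and the local model shows that its numerator is a nonzero polynomial.

Trigonometric polynomials of degree $L\ge p$ realize arbitrary values of these derivatives. The numerator is therefore also a nonzero polynomial in their coefficients, and vanishes only on a null set. Outside that set, the brackets span the tangent space at $x^\circ$.

*Propagation.* We use the orbit theorem for real-analytic vector fields (Nagano, 1966; Sussmann, 1973). It states that the set $\mathcal O$ reachable from a point by concatenating forward and backward flows is an immersed submanifold. Its tangent space at each of its points is the span of the brackets there.

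The orbit $\mathcal O$ of $x^\circ$ is therefore open, and contains a ball of some radius $\varrho>0$ around $x^\circ$ within its fiber. Concatenated flows preserve $\mathcal O$, and are isometries between fibers by part (i). So $\mathcal O$ contains the fiber ball of radius $\varrho$ around each of its points. It thus contains every fiber that it meets. It meets all fibers, because $X_i$ projects to $\partial_{\theta_i}$. Hence $\mathcal O=\mathcal M$, and the brackets span the tangent space everywhere. ∎
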